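# Smooth Exact Dynamic Factor Models and Volatilities: Dimension-Free Rates and Conditional Prediction Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts from a factor model with $n$ series and $T$ dates usually come with the error bound $n^{-1/2}+T^{-1/2}$. Prediction intervals, however, are judged conditionally on the observed data, and for that target we show that the first term can be removed. We consider nonlinear panels whose series are independent given a path of pervasive common shocks. The transition log-densities are bounded, analytic in the shocks, and belong to known classes of small metric entropy; they need not be identified. We construct forecasts of the conditional law of the panel with an error bound, in weighted Hamming transport distance, that involves only $T$ and the regularity constants.

For stationary panels in a nonparametric analytic class, the resulting intervals have conditional coverage error $T^{-1/2}(\log T)^{O(1)}$, uniformly in $n$. For a dynamic factor model with common and hidden idiosyncratic stochastic volatilities and unknown, analytic, heavy-tailed error densities, the error is $T^{-1/2+o(1)}$ whenever $n$ is at most polynomial in $T$. The exponent $1/2$ is optimal, and pervasiveness cannot be dropped. The procedure uses exhaustive search and is not meant for computation.

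*JEL Classification*: C14, C32, C38, C53.
*Keywords*: Volatility, Dynamic Factor Models, Prediction intervals, Conditional coverage, Nonlinear filtering.

## 1 Introduction

Large panels of economic and financial series are routinely forecast by means of factor models. A few common shocks are extracted by cross-sectional aggregation and then treated as if they had been observed. The Generalized Dynamic Factor Model (GDFM) of Forni et al. (2000), in the one-sided form of Forni et al. (2015, 2017), lets each series load those shocks through its own filter.

Barigozzi and Hallin (2020), hereafter BH, apply the GDFM twice, to returns and then to log-squared innovations, in order to build prediction intervals. Their criterion, taken from Christoffersen (1998), is that the coverage probability given the past should equal its nominal value. They derive rates for the estimated loadings and shocks, of order $n^{-1/2}+T^{-1/2}$ up to bandwidth and logarithmic factors, and examine coverage by backtests. They leave open how accurately conditional coverage can be achieved in such a panel.

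A term that decreases with $n$ appears throughout this literature: see Bai and Ng (2006) and Fan and Liao (2022) for factor-augmented forecasts, Chen et al. (2021) for quantile factors, and Feng (2023) for nonparametric factor structures. Barigozzi and D'Innocenzo (2026) allow nonlinear factor dynamics and obtain intervals for the filtered common component as $n,T\to\infty$. In these results the target involves the latent factors. The conditional law given the *observed* panel is a different target. It already accounts for the uncertainty about the factors, so a finite $n$ need not prevent its consistent estimation. Reaching it requires learning the optimal filter of a model with $n$ unknown parts. The finite-$n$ gains from filtering are studied by Barigozzi et al. (2026), for linear models with known parameters.

One can also regard the panel as a single hidden Markov process. The compression argument of Han et al. (2024) then needs no identification, but gives an error of order $\sqrt{n/T}$, up to logarithms. When $n$ is near $\sqrt T$, both types of bound are of order $T^{-1/4}$.

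The objective of this paper is to obtain the rate $T^{-1/2}$, up to slowly growing factors, for small, intermediate and large $n$ alike. We assume conditionally independent series, pervasive shocks, and smooth transition densities of controlled entropy. Proposition 1, the main result, gives a risk bound in which $n$ does not appear. Under stationarity, Proposition 2 converts it into conditional coverage and into approximate validity of the null hypothesis used in backtests. Proposition 3 covers a nonparametric class and a stochastic volatility version of the BH model. We are not aware of an earlier dimension-free bound of this order for nonlinear factor models.

A heuristic explains the rate. The shocks are known to within $n^{-1/2}$. On that scale, ignorance of the parameters perturbs their conditional law by $\sqrt{n/T}$, and the product is $T^{-1/2}$. The difficulty is that the shocks are defined only up to nonlinear, history-dependent transformations, so there is no true parameter to estimate and plug in.

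We resolve this by trying every candidate model for a small set of *anchor* series. The right candidate fixes the coordinates of the shocks, although it locates them only coarsely. The key step is that this coarse information suffices to learn every other series at nearly the rate available with observed shocks.

Several ingredients are borrowed. Guessing the parameters of a few coordinates is used for finite mixtures by Feldman et al. (2008). Our filter stability argument combines synchronous coupling under log-concavity, as in Whiteley (2021), with the exponential weights of Combes and Thomas (1973). The final comparison of candidates is a sequential version of the method of Yatracos (1985).

Section 2 presents the model and Section 3 the procedure and its rate. Section 4 treats prediction intervals and lower bounds, and Section 5 concludes. All proofs are in the Appendix.

### Notation

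We write $x_{s:t}=(x_s,\ldots,x_t)$, $\|\cdot\|$ for the Euclidean norm, $\mathbb I$ for an indicator, $P\psi=\int\psi\,dP$, and $\operatorname{ave}$ for the mean over a finite set. For a probability vector $w\in\mathbb R^n$, let $\mathcal C_w$ be the set of measurable $\psi:\mathbb R^n\to[0,1]$ such that $|\psi(y)-\psi(y')|\le\sum_jw_j\mathbb I(y_j\ne y_j')$. Put
$$W_w(P,P'):=\sup_{\psi\in\mathcal C_w}|P\psi-P'\psi|.$$
This weighted Hamming transport distance is at most the total variation distance $\mathrm{TV}(P,P')$. For the $i$th unit vector $w=\mathbf e_i$, it is the total variation distance between the $i$th marginals.

## 2 A nonlinear dynamic factor model for levels and volatilities

### 2.1 The linear two-step model

The second step of BH assumes that the log-squared innovations have finitely many diverging dynamic eigenvalues. This can fail in the simplest case.

**Lemma 1.** *Let $u_t$ be i.i.d. with an everywhere positive density. Let $v_{it}$ be i.i.d. with a bounded density and independent of $u$, both laws having finite variance. If the loadings $b_i>0$ have infinitely many accumulation points in $(0,\infty)$, then, for every $J$, the $J$th dynamic eigenvalue of the panel $h_{it}=\log(b_iu_t+v_{it})^2$ diverges as $n\to\infty$.*

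One common shock can thus generate infinitely many linear factors. We therefore keep the number of shocks finite and let them act nonlinearly.

### 2.2 Model and assumptions

Fix positive integers $n,T,d,m$ and an integer $K\ge\max(2,d,m,\log T)$. The single constant $K$ will bound all regularity parameters. The latent shocks $U_t$ take values in a closed box $\mathbb U\subset\mathbb R^d$, with side lengths in $[1,e^K]$ and uniform law $\mu_0$. The observations $Y_t=(Y_{1t},\ldots,Y_{nt})$ have coordinates in a Borel set $\mathbb Y\subseteq\mathbb R$, which carries a non-atomic probability measure $\mu$.

A *shock kernel* is a function on $\mathbb U^{m+1}$ that is a log-density with respect to $\mu_0$ in its last argument. A *series kernel* is a function $\theta(y;x)$ on $\mathbb Y^{m+1}\times\mathbb U^{m+1}$ that is a log-density with respect to $\mu$ in the last component of $y$. For a shock path $x$, write
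$$\ell_{0t}(x):=\ell_0(x_{t-m:t}),\qquad \ell_{jt}(x):=\ell_j(Y_{j,t-m:t};x_{t-m:t}),$$
and similarly $\theta_{jt}(x)$ when another kernel $\theta$ is applied to series $j$.

**Assumption (F1).** *Given unknown initial values $(U_s,Y_s)_{-m<s\le0}$, the density of $(U,Y)_{1:T}$ is $\exp\sum_{t=1}^T\sum_{j=0}^n\ell_{jt}(U)$, for an unknown shock kernel $\ell_0$ and unknown series kernels $\ell_1,\ldots,\ell_n$.*

The shocks may affect the location, scale and shape of each series, with lags. Given their path, the series are independent. This exact factor structure is more restrictive than the weak cross-correlation allowed by BH.

**Assumption (F2).** *There are known classes of kernels $\mathcal L_0\ni\ell_0$ and $\mathcal L\ni\ell_1,\ldots,\ell_n$ such that*

*(i) as a function of the shocks, every member extends holomorphically, with modulus at most $K$, to the complex points within sup-distance $1/K$ of $\mathbb U^{m+1}$;*

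*(ii) there are subsets $\mathcal N_0\subseteq\mathcal L_0$ and $\mathcal N\subseteq\mathcal L$, each with at most $e^K$ elements, that are $T^{-2}$-dense for the sup-norm on the real domain.*

Let $\mathrm E_x$ denote expectation given that the shock path is $x$.

**Assumption (F3).** *For $2m<t\le T$ and all $x,x'\in\mathbb U^t$,*
$$\frac1n\sum_{j=1}^n\sum_{s=t-m}^t\mathrm E_x\big[\ell_{js}(x)-\ell_{js}(x')\big]\ \ge\ \frac1K\min\big(1,\|x_t-x_t'\|^2\big)-\frac1T .$$

The left-hand side is an average of Kullback–Leibler divergences. The assumption says that the current shock is pervasive and can be recovered from the recent cross-section. It is the nonlinear counterpart of the identity $\mathbf u_t=n^{-1}\mathbf H_n'\mathbf A_n(L)\mathbf X_{nt}$ in BH.

For given $n,T,d,m,K,\mathbb U,\mu,\mathcal L_0,\mathcal L$, let $\mathcal P$ be the set of laws of $Y_{1:T}$ satisfying (F1)–(F3).

### 2.3 Two examples

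The first example has no parametric component.

**Assumption (NP).** *The numbers $d,m,C$ are fixed, $\mathbb U=[-1,1]^d$, and $\mu$ is uniform on $\mathbb Y=[-1,1]$. The process $(U,Y)$ is stationary, with the transitions of (F1). Its kernels extend holomorphically in all arguments, with modulus at most $C$, to the $1/C$-neighbourhood of their domain. For all initial values, (F3) holds with $C$ in place of $K$.*

The second has the BH structure, with filtered common shocks in both levels and log-volatilities. For $j=1,\ldots,n$, let
$$Y_{jt}=\bar y_j+b_j'(L)u_t+Z_{jt},\qquad c_j(L)Z_{jt}=v_{jt},\qquad u_t=(v_{-1,t},\ldots,v_{-q,t})',$$
where, for positive and negative indices $j$,
$$v_{jt}=\exp\big\{(f_j'(L)\varepsilon_t+\xi_{jt})/2\big\}\,\pi_{jt}.$$

**Assumption (SV).** *For known $C\ge1$, $\rho\in(0,1)$, $1\le q\le C$ and $0\le Q\le C$:*

*(i) $|\bar y_j|\le C$; $c_j$ is a polynomial of degree at most $C$ with $c_j(0)=1$; and the coefficients of $L^s$ in $b_j$, $f_j$ and $1/c_j$ have norm at most $C\rho^s$.*

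*(ii) The $\varepsilon_t$ are i.i.d. $N(0,I_Q)$. Each $\xi_j$ is a stationary Gaussian AR(1), with mean in $[-C,C]$, coefficient in $[-\rho,\rho]$ and innovation variance in $[1/C,C]$. Each $\pi_j$ is i.i.d. with unknown density $\varphi_j$. These processes are mutually independent.*

*(iii) $\log\varphi_j$ is holomorphic on $\{|\operatorname{Im}z|<(1+|\operatorname{Re}z|)/C\}$, with derivative bounded by $C/(1+|z|)$, and $\mathrm P(|\pi_{jt}|>y)\le Cy^{-1/C}$.*

*(iv) Every bounded sequence in $\mathbb R^q$ satisfies $\|x_t\|^2\le Cn^{-1}\sum_{j=1}^n\sum_{0\le s\le C}(b_j'(L)x_{t-s})^2$. The same holds in $\mathbb R^Q$ with $f_j$ in place of $b_j$.*

Part (iii) admits Student and asymmetric heavy-tailed densities, but not the Gaussian one. Part (iv) is the invertibility property supplied by the blockwise autoregressive representations in BH. With $Q=0$ and constant filters, (SV) is a heavy-tailed factor stochastic volatility model of the type studied by Chib et al. (2006).

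## 3 Estimation, consistency, and rates

### 3.1 Summary of estimation

Let $a$ be a large absolute integer, fixed in the proof, and put
$$r:=K^{-a},\qquad k:=K^{7a},\qquad t_0:=3m .$$
If $T\le k$, forecast $\mu^{\otimes n}$. If $n\le k$, use the Bayes predictive laws for the uniform prior on $\mathcal N_0\times\mathcal N^n$, with arbitrary initial values. Otherwise follow the five steps below.

The *shortlist* of a nonnegative score $S$ on a finite set is $\{S\le2^l\}$, where $l\ge0$ is the smallest integer making this set nonempty. Sums over dates without a lower limit start at $t_0+1$.

**(E.i) Anchors.** Draw a set $A$ of $k$ series uniformly at random. A *hypothesis* is an element $\omega=(\lambda_0,(\lambda_i)_{i\in A})$ of $\Omega:=\mathcal N_0\times\mathcal N^A$. Carry out (E.ii)–(E.iv) for each hypothesis.

**(E.ii) Localisation.** For $t>2m$, maximise $\sum_{i\in A}\sum_{s=t-m}^t\lambda_{is}(x)$ over a regular grid of $\mathbb U^{2m+1}$ with spacings in $[r^3/2,r^3]$. Call $\widetilde U_t$ the last component of the maximiser, and set
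$$B_t:=\{z\in\mathbb U:\|z-\widetilde U_t\|_\infty\le r\}.$$
For $t>t_0$ and a function $\Psi$ of the path, define a law $\Pi_t[\Psi]$ as follows. Fix $x_s=\widetilde U_s$ for $2m<s\le t_0$, and give $x_{t_0+1:t}$ a density proportional to $e^\Psi$ on $\prod_{t_0<s\le t}B_s$.

**(E.iii) The other series.** For $j\notin A$, $\theta\in\mathcal N$ and $t>t_0$, compute
$$p^\theta_{jt}:=\int e^{\theta_{jt}}\,d\Pi_t\Big[\sum_{s\le t}\Big(\lambda_{0s}+\sum_{i\in A}\lambda_{is}\Big)+\sum_{s<t}\theta_{js}\Big],$$
$$S_{jt}(\theta):=\max_{\theta'\in\mathcal N}\ \max_{t'\le t}\ \sum_{s\le t'}\log\big(p^{\theta'}_{js}/p^\theta_{js}\big).$$
Let $\mathcal V_{jt}$ be the shortlist of $S_{jt}$.

**(E.iv) Candidate forecasts.** For $t>t_0$, draw each $\lambda_j$, $j\notin A$, uniformly from $\mathcal V_{jt}$. Draw a path from $\Pi_t[\sum_{s\le t}\sum_{j=0}^n\lambda_{js}]$. Then run the model with kernels $\lambda_0,\ldots,\lambda_n$ one step forward from this path and the observed past. Let $P^\omega_{t+1}$ be the law of the resulting observation, with all these draws integrated out. For $t\le t_0$, set $P^\omega_{t+1}:=\mu^{\otimes n}$.

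**(E.v) Comparison.** For each pair of hypotheses and each date, choose $\psi_t^{\omega\omega'}=1-\psi_t^{\omega'\omega}\in\mathcal C_w$ such that
$$\delta_t^{\omega\omega'}:=(P_t^\omega-P_t^{\omega'})\psi_t^{\omega\omega'}\ge\tfrac12W_w(P_t^\omega,P_t^{\omega'}).$$
The choice can be made measurably, because $\mathcal C_w$ is separable in $L^1(\mu^{\otimes n})$. Put
$$S_t(\omega):=\max_{\omega'}\ \max_{0\le t'\le t}\ \sum_{s=1}^{t'}\delta_s^{\omega\omega'}\Big\{P_s^\omega\psi_s^{\omega\omega'}-\psi_s^{\omega\omega'}(Y_s)-\tfrac14\delta_s^{\omega\omega'}\Big\}.$$
Average $P^\omega_{t+1}$ over the shortlist of $S_t$, and then over the choice of $A$. The result is the forecast $\widehat P_{t+1}$.

If an observation falls outside $\mathbb Y$, all later forecasts are set to $\mu^{\otimes n}$.

### 3.2 Consistency and rates

Let $P_t$ be the true conditional law of $Y_t$ given $Y_{1:t-1}$. It is the forecast of an oracle who knows every kernel and the initial values.

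**Proposition 1.** *There is an absolute constant $c$ such that, under Assumptions (F1)–(F3), for every $n\ge1$ and every probability vector $w$,*
$$\frac1T\sum_{t=1}^T\mathrm E\,W_w^2(P_t,\widehat P_t)\le\frac{K^c}{T}.$$

Neither stationarity nor identification of the kernels is assumed.

**Remark 1 (Why few anchors suffice).** The anchors locate the shocks only to within $r$, which is far larger than $T^{-1/2}$ when $K$ is a power of $\log T$. Step (E.iii) integrates over this uncertainty, so it introduces no first-order bias. It could still blur the difference between two kernels. Analyticity prevents this: up to a negligible remainder, the variation of that difference over a box of radius $r$ is a small fraction of its size, in mean square. The anchors' imprecision therefore multiplies the estimation error instead of adding to it.

**Remark 2 (Computation and constants).** There are up to $e^{(k+1)K}$ hypotheses, and the exponent $c$ given by the proof is large. Proposition 1 describes what the data make possible asymptotically. It gives no numerically useful guarantee at ordinary sample sizes.

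## 4 Conditional prediction intervals

To forecast a given date we need stationarity. It is enough that the panel be close to the class $\mathcal P$.

**Assumption (S).** *The process $(Y_t)_{t\in\mathbb Z}$ is strictly stationary. For some $\sigma$-field $\mathcal I$ containing $\sigma(Y_s,s\le0)$,*
$$\mathrm E\inf_{P'\in\mathcal P}\mathrm{TV}\big(\operatorname{Law}(Y_{1:T}\mid\mathcal I),P'\big)\le1/T .$$

Following Han et al. (2024), let $\bar P_{T+1}$ be the average, over $t=1,\ldots,T$, of the forecast $\widehat P_t$ computed from the most recent $t-1$ observations. For series $i$, take $w=\mathbf e_i$ and let $\widehat q_i$ be the quantile function of the $i$th marginal of $\bar P_{T+1}$. For tail probabilities with $\alpha:=\alpha^-+\alpha^+\in(0,1)$, define
$$\widehat I_{i,T+1}:=[\widehat q_i(\alpha^-),\ \widehat q_i(1-\alpha^+)].$$

**Proposition 2.** *Let Assumption (S) hold and put $\epsilon^2:=(2K^c+6)/T$. Then:*

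*(a) For every $w$, $\ \mathrm E\,W_w^2\big(\operatorname{Law}(Y_{T+1}\mid Y_{1:T}),\bar P_{T+1}\big)\le\epsilon^2$.*

*(b) For every $i$,*
$$\mathrm E\sup_{\alpha^-,\alpha^+}\Big|\mathrm P\big(Y_{i,T+1}\in\widehat I_{i,T+1}\mid Y_{1:T}\big)-(1-\alpha)\Big|^2\le\epsilon^2 .$$

*(c) Fix $i$ and $\alpha^\pm$, and compute the intervals on $M$ consecutive rolling windows of length $T$. The joint law of the $M$ coverage indicators is within total variation $\epsilon\sqrt{M/\{2\alpha(1-\alpha)\}}$ of the i.i.d. Bernoulli$(1-\alpha)$ law.*

Part (b) conditions on the whole observed panel and includes one-sided Value-at-Risk bounds. By (c), every level-$\delta$ backtest of the i.i.d. Bernoulli hypothesis rejects with probability at most $\delta+o(1)$ when $M\epsilon^2\to0$. With equal weights, (a) also controls joint behaviour: it gives the conditional law of the fraction of series that leave their intervals, within Wasserstein distance $\epsilon$ in root mean square.

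**Proposition 3.** *For $T$ larger than a constant, Assumption (S) holds in both examples. The classes and $K$ depend only on $n$, $T$ and the known constants, and:*

*(a) under (NP), $\ \epsilon\le T^{-1/2}(\log T)^{C'}$ for all $n\ge1$, where $C'$ depends only on $d,m,C$;*

*(b) under (SV), $\ \epsilon\le T^{-1/2}\exp\{C'\sqrt{\log(nT)}\,\log\log(nT)\}$ for all $n\ge1$, where $C'$ depends only on $C,\rho$.*

The rate in (b) is $T^{-1/2+o(1)}$ for fixed $n$ and for any polynomial growth of $n$. The last result shows that the exponent is optimal, and that (F3) cannot simply be omitted.

**Proposition 4.** *Let $C$ be large enough.*

*(a) Consider (NP) with $d=m=1$, or (SV) with $q=Q=1$. For each $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, for all $n\ge2$, all $T$ and every statistic $\widehat q$, some model in the class satisfies*
$$\mathrm E\big|\mathrm P(Y_{1,T+1}\le\widehat q\mid Y_{1:T})-\alpha\big|\ge c_\alpha T^{-1/2}.$$

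*(b) Consider (NP) with $d=m=1$, but without (F3). For every $T$ and all sufficiently large $n$, every forecast of $\operatorname{Law}(Y_{1,T+1}\mid Y_{1:T})$ has mean squared total variation error at least $10^{-5}$ under some model in the class.*

## 5 Conclusions

In a smooth exact factor model with pervasive shocks, the conditional law of the next observation can be learned at nearly the parametric rate. The number of series does not have to diverge, and the number of unknown kernels does not enter the bound. Under stationarity this yields intervals with the conditional coverage sought by BH, including in models with hidden idiosyncratic volatility.

Three questions remain. We do not know whether a polynomial-time procedure attains the same rate in the two examples. The optimal logarithmic factor is unknown. Finally, Proposition 4(b) shows that arbitrary weak cross-sectional dependence is incompatible with dimension-free rates, but sparse dependence between idiosyncratic components may still be tractable.

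## A Technical Appendix

### A.1 Proof of Lemma 1

The function $F(x):=\mathrm E\log(x+v_{it})^2$ is continuous, bounded below and of logarithmic growth. Hence $b\mapsto F(bu_t)$ is continuous in $L^2$.

Let $\beta_1,\ldots,\beta_J$ be distinct positive accumulation points, and suppose $\sum_l\kappa_lF(\beta_lx)$ is constant. Let $p_l\in L^2$ be the density of $-v_{it}/\beta_l$. Then
$$F(\beta_lx)=\log\beta_l^2+2\int\log|x-y|\,p_l(y)\,dy.$$
Differentiating in the sense of distributions shows that the Hilbert transform of $\sum_l\kappa_lp_l$ vanishes. Thus $\sum_l\kappa_lp_l=0$. Integration against $|y|^{\mathrm i\tau}$ gives $\mathrm E|v_{it}|^{\mathrm i\tau}\sum_l\kappa_l\beta_l^{-\mathrm i\tau}=0$. The first factor is nonzero near $\tau=0$, so all $\kappa_l$ vanish. Therefore the covariance matrix of $(F(\beta_lu_t))_{l\le J}$ is positive definite.

Choose $J$ disjoint subsequences of loadings converging to $\beta_1,\ldots,\beta_J$. The averages of $F(b_iu_t)$ over their first $N$ terms converge in $L^2$ to $F(\beta_lu_t)$. The $J$th eigenvalue of the covariance matrix of these $JN$ variables is thus at least a constant times $N$ for large $N$. Finally, $(h_{it})_i$ is i.i.d. over time, and its covariance matrix dominates that of $\mathrm E[h_{it}\mid u_t]=F(b_iu_t)$. $\square$

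### A.2 Three auxiliary lemmas

In Sections A.2 and A.3, $X\lesssim X'$ means $X\le K^{c'}X'$ for an absolute constant $c'$ that **does not depend on $a$**. Since $K\ge2$, numerical constants are absorbed. By taking $a$ large, we make each of the finitely many quantities $\lesssim r$ below smaller than any prescribed negative power of $K$.

By Cauchy's inequalities, the kernels and their shock derivatives up to order three are $\lesssim1$ in modulus. If two kernels differ by at most $T^{-2}$, a difference quotient with step $1/T$ shows that their gradients differ by $\lesssim1/T$.

A matrix with blocks indexed by dates is *banded* if block $(s,s')$ vanishes for $|s-s'|>m$. Its operator norm is then $\lesssim$ its largest entry in modulus.

**Lemma A1 (Stability).** *Let $V$ and $\Delta$ be smooth functions of $x_{t_0+1:t}$ on a box. Suppose that, for some $N>0$, $\nabla^2V$ is banded, has entries $\lesssim N$ in modulus, and satisfies $\nabla^2V\succeq\frac12NK^{-3}I$. There is $\gamma\le1/m$, a fixed negative power of $K$, such that the laws proportional to $e^{-V}$ and $e^{-V+\Delta}$ have a coupling $(X,X')$ with*
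$$\sum_{s\le t}e^{-\gamma(t-s)}\|X_s-X_s'\|^2\lesssim N^{-2}\sum_{s\le t}e^{-\gamma(t-s)}\sup\|\nabla_s\Delta\|^2\quad\text{a.s.}$$

*Proof.* Let $\mathbf D$ multiply the block of date $s$ by $e^{-\gamma(t-s)/2}$. If $\mathbf H$ is an average of Hessians of $V$, then $\mathbf{DHD}^{-1}-\mathbf H$ is banded with entries $\lesssim\gamma N$. Choose $\gamma$ so that its norm is at most $\kappa:=NK^{-3}/4$. Then $\langle\mathbf Dv,\mathbf{DH}v\rangle\ge\kappa\|\mathbf Dv\|^2$ for every $v$.

Consider two Langevin diffusions in the box, with drifts $-\nabla V$ and $-\nabla V+\nabla\Delta$, the same noise $\sqrt2\,dB_\tau$, and normal reflection. They exist (Tanaka, 1979) and leave the two laws invariant (see Bubeck et al., 2018). Start them from those laws. Reflection in a box acts coordinatewise and never increases the distance between corresponding coordinates. Hence $\varrho_\tau:=\|\mathbf D(X(\tau)-X'(\tau))\|$ satisfies
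$$\tfrac12\,d\varrho_\tau^2\le\big(-\kappa\varrho_\tau^2+\varrho_\tau\sup\|\mathbf D\nabla\Delta\|\big)\,d\tau .$$
Any weak limit point of the joint law as $\tau\to\infty$ is a coupling with $\|\mathbf D(X-X')\|\le\sup\|\mathbf D\nabla\Delta\|/\kappa$. $\square$

**Lemma A2 (Inverse inequality).** *Let $g$ be holomorphic, with $|g|\le2K$, on the neighbourhood in (F2.i). Let $\nu$ be a probability on $\mathbb U^{m+1}$ whose log-density has Lipschitz constant $\lesssim1$. Then*
$$\int\sup_{\|x'-x\|_\infty\le2r}\|\nabla g(x')\|^2\,\nu(dx)\lesssim\int|g|^2\,d\nu+T^{-2}.$$

*Proof.* Choose $h\le1/(4K)$, with $1/h\lesssim1$, such that the density varies by a factor of at most 2 on sets of sup-diameter $h$. Partition $\mathbb U^{m+1}$ into boxes with sides in $[h/2,h]$. It suffices to prove the inequality for the uniform law on one cell.

Let $p$ be the Taylor polynomial of $g$ at the centre of the cell, of total degree less than $2K$. On the complex polydisc of radius $2h$, the homogeneous Taylor term of degree $l$ is at most $2K\,2^{-l}$ in modulus. Thus $|g-p|\le4K\,4^{-K}\lesssim1/T$ there. By Cauchy's inequality, $\|\nabla(g-p)\|\lesssim1/T$ on the polydisc of radius $h$, which contains all the points $x'$ involved.

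Markov's polynomial inequality in $L^2$ (Hille et al., 1937) bounds $\|p'\|$ by an absolute constant times $(\deg p)^2\|p\|/|I|$ on an interval $I$. Applied in each coordinate, it gives $\|\partial^\alpha p\|_{L^2}\le\Lambda^{|\alpha|}\|p\|_{L^2}$ on the cell, with $\Lambda\lesssim1$. By Taylor's formula,
$$\sup_{\|v\|_\infty\le2r}|\partial_lp(x+v)|\le\sum_\alpha\frac{(2r)^{|\alpha|}}{\alpha!}|\partial^\alpha\partial_lp(x)|.$$
The right-hand side has $L^2$ norm at most $\Lambda e^{2rd(m+1)\Lambda}\|p\|_{L^2}\le e\Lambda\|p\|_{L^2}$. Sum over $l$ and replace $p$ by $g$. $\square$

**Lemma A3 (Shortlists).** *Let $\Theta$ be finite, and let $0\le S_t(\theta)\le2KT$ be nondecreasing in $t$, with shortlists $\mathcal V_t$. Suppose $e_t(\theta)\ge0$, and that the sum of the $e_s(\theta)$ up to date $t$ is at most $\kappa_1S_t(\theta)+\kappa_2$ for all $\theta$ and $t<T$. Then the sum over $t<T$ of $\operatorname{ave}_{\mathcal V_t}e_t$ is*
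$$\lesssim(1+\log|\Theta|)\big\{\kappa_1(1+\min_\theta S_T(\theta))+\kappa_2\big\}.$$

*Proof.* Fix a level $l$. Order the elements by the last date at which their score is at most $2^l$, latest first. Whenever the $i$th element belongs to a shortlist of level $l$, that list has at least $i$ elements. The dates with level $l$ therefore contribute at most $(\kappa_12^l+\kappa_2)\sum_{i\le|\Theta|}1/i$. Every level used satisfies $2^l\le2(1+\min S_T)$, and the number of such levels is $\lesssim1$. $\square$

### A.3 Proof of Proposition 1

If $T\le k$, the cumulated risk is at most $k$.

If $n\le k$, compare the true model with the nearest element of $\mathcal N_0\times\mathcal N^n$. The log-ratio of the densities of $(U,Y)_{1:T}$ is at most $(n+1)(2mK+1)$, the first term accounting for the initial values. The prior weight of this element is at least $e^{-(n+1)K}$. The Kullback–Leibler divergence from the true law of $Y_{1:T}$ to the mixture is thus $\lesssim k$. The chain rule and Pinsker's inequality give the result.

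From now on $n,T>k=r^{-7}$. Let $\omega^*$ be the hypothesis made of net elements nearest to $\ell_0$ and to the anchors' true kernels. Until Step 5, all objects refer to $\omega^*$.

**Step 1. Localisation and curvature.** We show that there is an event $\mathcal G$, with $\mathrm P(\mathcal G^c)\le e^{-10K}$, on which:

(G1) $U_t\in B_t$ for all $2m<t\le T$;

(G2) for $J=A$ and $J=\{1,\ldots,n\}$, all $t>t_0$, and all paths with $x_s\in B_s$ for $2m<s\le t$, the Hessian of $-\sum_{j\in J}\sum_{s\le t}\ell_{js}(x)$ in $x_{t_0+1:t}$ is at least $|J|K^{-3}I$.

Consider the statistics $\ell_{js}(x)$ at grid points, and the entries of $\nabla^2\ell_{js}(U)$. They are $\lesssim1$ in modulus, and the logarithm of their number per series is $\lesssim a$. Given $U$, the series are independent. Apply Hoeffding's (1963) inequality to them, and then to the sampling of $A$ without replacement. The average of each statistic over $J$ is within $2r^3$ of the full cross-sectional average of its $\mathrm E_U$-means, except with probability at most $4\exp(-kr^6/K^{c'})$. Since $kr^6=K^a$, a union bound gives an event $\mathcal G$ of the required probability when $a$ is large.

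On $\mathcal G$, the criterion in (E.ii), divided by $k$, differs on the grid by $\lesssim r^3$ from
$$\bar M(x):=n^{-1}\sum_{j=1}^n\sum_{s=t-m}^t\mathrm E_U\ell_{js}(x).$$
This function has Lipschitz constant $\lesssim1$. The maximiser $\tilde x$ therefore satisfies $\bar M(U)-\bar M(\tilde x)\lesssim r^3$. By (F3), $\min(1,\|U_t-\widetilde U_t\|^2)\lesssim r^3$, which gives (G1).

For (G2), put $I_s(x):=-n^{-1}\sum_j\mathrm E_x\nabla^2\ell_{js}(x)$. Because the kernels are log-densities, $\mathrm E_x\nabla\ell_{js}(x)=0$ and $I_s(x)\succeq0$.

Fix $t'>2m$ and a unit vector $v$ supported on dates $t'-2m,\ldots,t'$. Obtain $x$ from $U$ by moving these coordinates by at most $r$, so that $x$ and $x+rv$ are both admissible paths. Up to date $t'$, the laws of one series under $x$ and under $U$ have log-likelihood ratio $\lesssim r$ in modulus. Hence $\|I_s(x)-I_s(U)\|\lesssim r$ for $s\le t'$. Apply (F3) to $x$ and $x+rv$, expand to second order, and divide by $r^2/2$. By homogeneity, every $v$ satisfies
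$$\sum_{s=t'-m}^{t'}v'I_s(U)v\ge\frac2K\|v_{t'}\|^2-K^{c'}r\|v_{t'-2m:t'}\|^2 .$$

Now take $v$ supported on dates $t_0+1,\ldots,t$, and sum over these values of $t'$. Each $I_s$ occurs at most $m+1\le K^2$ times, so
$$\sum_{s\le t}v'I_s(U)v\ge(2K^{-3}-K^{c''}r)\|v\|^2$$
for an absolute constant $c''$. By (G1), the paths in (G2) are within sup-distance $2r$ of $U$. The Hessian in (G2), divided by $|J|$, thus differs from $\sum_{s\le t}I_s(U)$ by a banded matrix with entries $\lesssim r$. This proves (G2).

**Step 2. Comparison with the true filter.** For $\theta\in\mathcal N$, define
$$g^\theta_{jt}:=\theta_{jt}(U)-\ell_{jt}(U),\qquad G^\theta_{jt}:=\sup_{\|x-U_{t-m:t}\|_\infty\le2r}\|\nabla(\theta_{jt}-\ell_{jt})(x)\|,$$
where the supremum is taken within $\mathbb U^{m+1}$. Put $\eta_t:=T^{-1}+e^{-\gamma(t-t_0)/2}$, so that $\sum_{t\le T}\eta_t\lesssim1$.

We use two information sets:

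- $\mathcal H_{jt}:=\sigma(A,Y_{A,1:t},Y_{j,1:t-1})$ for $j\notin A$, with $N:=k$ and $J':=\{j\}$;
- $\mathcal H_t:=\sigma(A,Y_{1:t})$, with $N:=n$ and $J':=A^c$.

Given either one, $U_{1:t}$ has density proportional to the exponential of the sum of the shock terms $\ell_{0s}$ and the terms $\ell_{is}$ of the observations it contains. Let $\Psi$ be the part of this sum with $s>t_0$. Obtain $\widehat\Psi$ from it by using $\omega^*$ for the shocks and the anchors, and some $\theta_j\in\mathcal N$ for each $j\in J'$.

Let $\beta_{jt}$, respectively $\beta_t$, be the conditional probability that $U_s\notin B_s$ for some $2m<s\le t$. Its expectation is at most $e^{-10K}$. Let $\Pi^{\rm in}$ be the true conditional law, conditioned further on the complementary event.

We claim the following. On $\mathcal G$, if $\Phi$ is a function of $x_{t-m:t}$ with Lipschitz constant $\lesssim1$, then
$$\big|\Pi_t[\widehat\Psi]\Phi-\Pi^{\rm in}\Phi\big|+\Big|\log\frac{\Pi_t[\widehat\Psi]e^\Phi}{\Pi^{\rm in}e^\Phi}\Big|\lesssim\Big\{\sum_{s\le t}e^{-\gamma(t-s)}\Big(\frac1N\sum_{j\in J'}G^{\theta_j}_{js}\Big)^2\Big\}^{1/2}+\eta_t. \tag{A1}$$

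To prove it, condition $\Pi^{\rm in}$ on the values $x^\circ$ of the shocks up to date $t_0$. The remaining path has potential $V=-\Psi(x^\circ,\cdot)$ on $\prod_{t_0<s\le t}B_s$. This potential satisfies the assumptions of Lemma A1 by (G2), because the terms omitted in (G2) have a Hessian of norm $\lesssim1$. Take
$$\Delta=\big\{\widehat\Psi(\widetilde U,\cdot)-\Psi(\widetilde U,\cdot)\big\}+\big\{\Psi(\widetilde U,\cdot)-\Psi(x^\circ,\cdot)\big\}.$$
The second bracket depends only on dates up to $t_0+m$. By (G1),
$$\sup\|\nabla_s\Delta\|\lesssim\sum_{s'=s}^{\min(s+m,t)}\sum_{j\in J'}G^{\theta_j}_{js'}+\frac NT+N\,\mathbb I(s\le t_0+m).$$
Lemma A1 gives a coupling in which $\|X_{t-m:t}-X'_{t-m:t}\|$ is almost surely $\lesssim$ the right-hand side of (A1). If $t\le t_0+m$, the difference between $x^\circ$ and $\widetilde U$ is absorbed by $\eta_t$. Both bounds follow for each $x^\circ$, and they survive averaging over $x^\circ$.

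**Step 3. Learning one series.** Define
$$e_{jt}(\theta):=(g^\theta_{j,t+1})^2+\sum_{s\le t}e^{-\gamma(t-s)}(G^\theta_{js})^2 .$$
We prove that, for each $j$,
$$\mathrm E\Big[\mathbb I(j\notin A)\sum_{t<T}\operatorname{ave}_{\mathcal V_{jt}}e_{jt}\Big]\lesssim1. \tag{A2}$$

Fix $j\notin A$. Let $p_{jt}$ be the true conditional density of $Y_{jt}$ given $\mathcal H_{jt}$, evaluated at $Y_{jt}$. Put $z_t^\theta:=\log(p^\theta_{jt}/p_{jt})$, so that $|z_t^\theta|\le2K$.

All the densities lie in $[e^{-K},e^K]$, hence $|\log(p_{jt}/\Pi^{\rm in}e^{\ell_{jt}})|\le e^{2K}\beta_{jt}$. On $\mathcal G$, the function $\theta_{jt}-\ell_{jt}$ differs from $g^\theta_{jt}$ by $\lesssim rG^\theta_{jt}$ throughout the boxes. Applying (A1) with $\Phi=\ell_{jt}$, and using $1/k\le r$, we obtain on $\mathcal G$
$$|z_t^\theta-g^\theta_{jt}|\lesssim r\Big\{\sum_{s\le t}e^{-\gamma(t-s)}(G^\theta_{js})^2\Big\}^{1/2}+\eta_t+e^{2K}\beta_{jt}. \tag{A3}$$

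We need three further bounds, each of which fails with probability at most $e^{-2K}$.

*First*, $\sum_{t\le T}e^{2K}\beta_{jt}\le1$, by Markov's inequality.

*Second*, for $|z|\le2K$ we have $\log\cosh(z/2)\ge z^2/(8K)$, that is,
$$\exp\{z/2+z^2/(8K)\}\le(1+e^z)/2 .$$
Since $\mathrm E[e^{z_t^\theta}\mid\mathcal H_{jt}]=1$, the products of the left-hand sides form a supermartingale. Its maximal inequality and a union bound give, for all $\theta$ and $t$,
$$\sum_{s\le t}\Big\{\frac{z_s^\theta}2+\frac{(z_s^\theta)^2}{8K}\Big\}\le3K. \tag{A4}$$

*Third*, for all $\theta$ and $t$,
$$\sum_{s\le t}(G^\theta_{js})^2\lesssim\sum_{s\le t}(g^\theta_{js})^2+1. \tag{A5}$$
To see this, let $\mathrm E'$ be expectation given $(U,Y)$ up to date $s-m-1$. Under $\mathrm E'$, the log-density of $(U_{s-m:s},Y_{j,s-m:s})$ has Lipschitz constant $\lesssim1$ in the shocks. Lemma A2, applied for each value of $Y_{j,s-m:s}$, gives
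$$\mathrm E'(G^\theta_{js})^2\le\Gamma\{\mathrm E'(g^\theta_{js})^2+T^{-2}\},\qquad\Gamma\lesssim1.$$
Choose $\Gamma\le\Gamma'\lesssim1$ so that $X_s:=(G^\theta_{js})^2/\Gamma'$ and $X_s':=8\Gamma(g^\theta_{js})^2/\Gamma'$ lie in $[0,1]$. Then
$$\mathrm E'e^{X_s-X_s'}\le\tfrac12\mathrm E'\big(e^{2X_s}+e^{-2X_s'}\big)\le1+3.2\,\mathrm E'X_s-0.4\,\mathrm E'X_s'\le1+4T^{-2}.$$
Apply the maximal inequality along each residue class modulo $m+1$. With probability at least $1-(m+1)e^{-3K}$, all partial sums of $X_s-X_s'$ within these classes are at most $4K+4$, for every $\theta$. This gives (A5).

Work on the intersection of $\mathcal G$ and these three events. Squaring and summing (A3), and inserting the result in (A5), yields
$$\sum_{s\le t}\big\{(g^\theta_{js})^2+(G^\theta_{js})^2\big\}\lesssim\sum_{s\le t}(z_s^\theta)^2+r^2\sum_{s\le t}(G^\theta_{js})^2+1 .$$
For large $a$, the middle term is absorbed by the left-hand side. Therefore
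$$\sum_{s\le t}\big\{(g^\theta_{js})^2+(G^\theta_{js})^2\big\}\lesssim\sum_{s\le t}(z_s^\theta)^2+1. \tag{A6}$$

Let $\theta^*$ be a net element nearest to $\ell_j$. Its $|g|$ and $G$ are $\lesssim1/T$, so (A3) gives $\sum_{t\le T}|z_t^{\theta^*}|\lesssim1$. By (A4), $S_{jT}(\theta^*)\lesssim1$. For any $\theta$, the definition of the score gives
$$-\sum_{s\le t}z_s^\theta\le S_{jt}(\theta)+\sum_{s\le t}|z_s^{\theta^*}|.$$
Using (A4) again, $\sum_{s\le t}(z_s^\theta)^2\lesssim1+S_{jt}(\theta)$. By (A6), $\sum_{s\le t}e_{js}(\theta)\lesssim1+S_{jt}(\theta)$.

Lemma A3 now bounds the sum in (A2) by $\lesssim1$. On the exceptional event, whose probability is at most $4e^{-2K}$, that sum is $\lesssim T\le e^K$. This proves (A2). No union bound over the series has been used.

**Step 4. The forecast under $\omega^*$.** Put $W_t^*:=W_w(P_t,P_t^{\omega^*})$. We show that
$$\sum_{t=1}^T\mathrm E(W_t^*)^2\lesssim1. \tag{A7}$$

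Two elementary facts are needed. Changing the $j$th factor of a product law by $\tau$ in total variation changes the mean of $\psi\in\mathcal C_w$ by at most $w_j\tau$. Also, the total variation distance between densities $e^\ell$ and $e^{\ell+g}$ equals $\int e^\ell(1-e^g)_+$, which is at most $\int e^\ell|g|$.

Fix $t>t_0$, the kernels $\lambda_j$ drawn in (E.iv), and $\psi\in\mathcal C_w$. Let $\Phi(x)$ be the mean of $\psi$ after one step from the path $x$, when the new shock is drawn from $\ell_0$ and the series from $\lambda_1,\ldots,\lambda_n$. The two facts show that $\Phi$ has Lipschitz constant $\lesssim1$, and that
$$\big|P_{t+1}\psi-\mathrm E[\Phi(U)\mid\mathcal H_t]\big|\le\sum_{j=1}^nw_j\,\mathrm E\big[|g^{\lambda_j}_{j,t+1}|\mid\mathcal H_t\big].$$
Replacing the true conditional law by $\Pi^{\rm in}$ costs at most $\beta_t$. Replacing $\Pi^{\rm in}$ by $\Pi_t[\widehat\Psi]$ is controlled by (A1). Replacing $\ell_0$ by $\lambda_0$ costs at most $T^{-2}$.

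Take the supremum over $\psi$, average over the draws, and use Jensen's inequality. With $\bar e_{jt}:=\operatorname{ave}_{\mathcal V_{jt}}e_{jt}$,
$$(W^*_{t+1})^2\lesssim\mathbb I(\mathcal G^c)+\beta_t+\eta_t^2+\sum_{j\notin A}\Big\{\frac{\bar e_{jt}}n+w_j\,\mathrm E[\bar e_{jt}\mid\mathcal H_t]\Big\}.$$
Now (A2) gives (A7), since the first $t_0+1$ dates contribute $\lesssim1$.

**Step 5. Comparison of hypotheses.** Adding the statistics in (E.v) for $(\omega,\omega^*)$ and $(\omega^*,\omega)$ cancels the observations. Hence
$$\tfrac12\sum_{s=1}^t(\delta_s^{\omega\omega^*})^2\le S_t(\omega)+S_T(\omega^*).$$
Thus $e_t(\omega):=W_w^2(P^\omega_{t+1},P^{\omega^*}_{t+1})$, for $0\le t<T$, satisfies the assumption of Lemma A3 with $\kappa_1=8$ and $\kappa_2=1+8S_T(\omega^*)$.

It remains to bound $S_T(\omega^*)$. For the pair $(\omega^*,\omega')$, drop the superscripts and let $\zeta_s:=P_s\psi_s-\psi_s(Y_s)$. The summand in (E.v) is at most
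$$\delta_sW_s^*+\delta_s\zeta_s-\delta_s^2/4\le2(W_s^*)^2+(\delta_s\zeta_s-\delta_s^2/8).$$
Given $A$, Hoeffding's lemma shows that the exponentials of the partial sums of the last bracket form a supermartingale. The maximum of these sums over $\omega'$ and $t$ therefore has expectation at most $1+\log|\Omega|\lesssim k$. By (A7), $\mathrm ES_T(\omega^*)\lesssim k$.

Lemma A3, (A7), the triangle inequality and the convexity of $W_w^2$ now give
$$\sum_{t=1}^T\mathrm EW_w^2(P_t,\widehat P_t)\lesssim k^2=K^{14a}.$$
Since $a$ is absolute, the proposition follows. $\square$

### A.4 Proof of Proposition 2

Let $P$ be any law of $Y_{1:T}$, and let $P'\in\mathcal P$ satisfy $\mathrm{TV}(P,P')=\delta$. Their conditional laws satisfy $\mathrm E_P\mathrm{TV}(P_t,P_t')\le2\delta$. Since $W_w\le\mathrm{TV}\le1$,
$$\mathrm E_PW_w^2(P_t,\widehat P_t)\le4\delta+2\big\{\mathrm E_{P'}W_w^2(P_t',\widehat P_t)+\delta\big\}.$$
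Apply this conditionally on $\mathcal I$. Proposition 1 and (S) give
$$\sum_{t=1}^T\mathrm EW_w^2\big(\operatorname{Law}(Y_t\mid\mathcal I,Y_{1:t-1}),\widehat P_t\big)\le2K^c+6 .$$
By Jensen's inequality, the conditioning may be reduced to $(Y_s)_{s<t}$. Use stationarity to shift the $t$th term to date $T+1$. Convexity then yields
$$\mathrm EW_w^2\big(\operatorname{Law}(Y_{T+1}\mid(Y_s)_{s\le T}),\bar P_{T+1}\big)\le\epsilon^2. \tag{A8}$$
Another application of Jensen's inequality gives (a). The marginals of $\bar P_{T+1}$ are non-atomic, so they give the intervals mass exactly $1-\alpha$. This proves (b).

For (c), let $\chi_t$ be the conditional coverage probability given the earlier indicators. These indicators are functions of the past, so (A8) gives $\mathrm E(\chi_t-1+\alpha)^2\le\epsilon^2$. The Kullback–Leibler divergence of Bernoulli$(\chi_t)$ from Bernoulli$(1-\alpha)$ is at most $(\chi_t-1+\alpha)^2/\{\alpha(1-\alpha)\}$. Conclude by the chain rule and Pinsker's inequality. $\square$

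### A.5 Proof of Proposition 3

**(a)** Take $\mathcal I=\sigma(U_s,Y_s,\ s\le0)$. Functions on a $D$-dimensional cube that are holomorphic and uniformly bounded on a fixed neighbourhood have sup-norm $\delta$-entropy $O(\log^{D+1}(1/\delta))$ (Kolmogorov and Tikhomirov, 1961). Here $D\le(d+1)(m+1)$, so $K$ may be taken to be a power of $\log T$.

**(b)** Put $N:=nT$, $R:=\sqrt{\log N}$ and $U_t:=(u_t,\varepsilon_t)$. Implied constants depend only on $C$ and $\rho$. A quantity is *moderate* if it is $e^{O(R\log R)}$. It is *negligible* if it is $O(N^{-p})$, where $p$ can be made as large as needed by choosing successively $C_1,\ldots,C_4$ and $m_1$ below. We verify (S) with a moderate $K$.

**Step 1. Truncation.** Modify the dynamics as follows.

- Condition $\varepsilon_t$ on $[-C_1R,C_1R]^Q$, and clip each $\xi_{jt}$ to $[-C_1R,C_1R]$ at every step.
- Draw each coordinate of $u_t$ from its conditional law restricted to $[-N^{C_2},N^{C_2}]$. Together with the range of $\varepsilon_t$, this defines $\mathbb U$.
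- Draw each $Y_{jt}$ from its conditional law restricted to $\mathbb Y:=[-N^{C_3},N^{C_3}]$, on which $\mu$ is uniform.
- Truncate $b_j$ and $f_j$ at lag $m_0:=\lceil C_4\log N\rceil$.

Before restriction, the conditional law of $Y_{jt}$ is a location-scale transform of $\varphi_j$. Its location and scale are
$$M_{jt}=Y_{jt}-c_j(L)\{Y_{jt}-\bar y_j-b_j'(L)u_t\},\qquad\sigma_{jt}=e^{(f_j'(L)\varepsilon_t+\xi_{jt})/2},$$
where $M_{jt}$ does not involve $Y_{jt}$, and $|\log\sigma_{jt}|=O(R)$. The coordinates of $u_t$ have the same form with zero location. Call the restricted densities *emissions*.

By (SV.iii), each log-emission is $O(\log N)$ in modulus. It has derivative $O(1)$ in $\log\sigma$ and $O(1/\sigma)$ in the location. In particular, changing $\xi_{jt}$ changes an emission by a factor of at most $e^{O(R)}$.

Under the original model, $\varepsilon$ and $\xi$ have Gaussian tails, while $u$ and $Y$ have polynomial tails, uniformly. The discarded filter terms decay geometrically. Each modification therefore changes a one-step law by a negligible expected total variation.

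**Step 2. Removing the hidden log-volatilities.** Two clipped chains driven by the same innovations approach each other at rate $\rho$. With respect to Lebesgue measure plus the two endpoint atoms, the log-transition density has derivative $O(R)$ in the starting point. Hence, for some $h=O(\log R)$, the $h$-step laws from any two starting points have density ratio at most 2.

It follows that $h$ steps of the unnormalised filter for $\xi_j$ form a positive kernel lying between $\kappa$ and $1/\kappa$ times a measure that does not depend on the starting point. Here $1/\kappa=e^{O(Rh)}$ is moderate. By Birkhoff's theorem (see Le Gland and Oudjane, 2004), such a kernel has an image of diameter at most $4\log(1/\kappa)$ in Hilbert's projective metric. It also contracts that metric by the factor $(1-\kappa^2)/(1+\kappa^2)$.

There is thus a moderate $m_1\ge2m_0$ with two properties:

- Filters started from any two laws at least $m_1$ dates earlier give predictive densities with negligible log-ratio, uniformly over observations and shocks.
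- Within $m_1/2$ steps, the clipped chain reaches its stationary law up to negligible total variation.

Define $\ell_j$ as the log-predictive density of the filter started from $\xi_{j,t-m_1-1}=0$. Define $\ell_0$ as the log-density of $\varepsilon_t$ plus the analogous terms for the coordinates of $u_t$. These kernels have order $m:=m_1+m_0+\lceil C\rceil$.

Take $\mathcal I=\sigma(U_s,Y_s,\ s\le0)$. Switching to the modified dynamics at date $-2m$ changes the law of the process up to date $T$ negligibly. In the switched process, condition also on the hidden states at the switch. The chains $\xi_j$ are then independent given $(U,Y)$, and the first property above applies at all dates $t\ge1$. Averaging over those hidden states preserves the resulting bound on density ratios. Consequently, $\operatorname{Law}(Y_{1:T}\mid\mathcal I)$ is within negligible expected total variation of the law (F1) with these kernels and the realised initial values.

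**Step 3. Verification of (F2).** By (SV.iii), the unnormalised log-emissions are holomorphic in the shocks, with modulus $O(\log N)$, on a neighbourhood of radius $e^{-O(R)}$.

Suppose that functions $\chi$ are real on real points, and holomorphic with modulus at most $B\ge1$ on a neighbourhood of radius $\varrho$. On the neighbourhood of radius $\varrho/(4B)$, the Schwarz lemma gives $|\operatorname{Im}\chi|\le1$. There, any probability mixture of the $e^\chi$ has positive real part, and its logarithm is holomorphic with modulus at most $B+2$.

Apply this first to the normalising constants of the emissions. Apply it next to the numerator and denominator of the predictive density, which are mixtures over hidden paths of products of at most $m_1+1$ emissions. This gives (F2.i) with a moderate $K$.

A uniform change $\delta$ in the log-emissions and log-transition densities changes a kernel by $O(m_1\delta)$. These functions are $N^{O(1)}$-Lipschitz in $O(\log N)$ bounded real parameters. They are also Lipschitz in the restriction of $\log\varphi_j$ to $|z|\le N^{O(1)}$. Cover this range by $O(\log N)$ intervals whose lengths are a small multiple of $1+|z|$. On each one, a Taylor polynomial of degree $O(\log N)$ approximates $\log\varphi_j$ to within $N^{-3}$. Discretising all coefficients gives entropy $O(\log^3N)$, and hence (F2.ii).

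**Step 4. Verification of (F3).** We may assume that the initial values satisfy $U_s\in\mathbb U$ and $|Y_{js}|\le N^{C_3-3}$, since the complement has negligible probability. Choose $C_3\ge C_2+4$ so large that $|\sigma\pi|\le N^{C_3-3}$, except with negligible probability, at all admissible scales.

Each $e^{\ell_j}$ is a mixture of emissions, and $1/c_j$ is stable. By induction over dates, $|Y_{js}|\le N^{C_3-2}$ up to date $T$ under any path $x$, except with negligible probability. Starting from such a past at date $t-m-1$, the series remains below $N^{C_3-1}$ under both $x$ and $x'$, with the same qualification. The restriction to $\mathbb Y$ then has a negligible effect.

The $j$th summand in (F3) is the expected divergence between the two conditional laws of $Y_{j,t-m:t}$ given this past. By Step 2, each of them is negligibly close to the law of the modified model started from some distribution of $\xi_j$. In that model, $\xi_{js}$ is negligibly far from stationarity for $t-m_0\le s\le t$. Hence, under a path $(u,\varepsilon)$ and up to negligible total variation, $c_j(L)(Y_{js}-\bar y_j)$ has the law of
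$$c_j(L)b_j'(L)u_s+e^{f_j'(L)\varepsilon_s/2}\,\zeta_j .$$
The law of $\zeta_j=e^{\xi_j/2}\pi_j$ does not depend on the path, and its density is at least $e^{-O(R)}$ on $[-2,2]$.

Comparing distribution functions at the two points $M'\pm\sigma'$ shows that
$$\mathrm{TV}(M+\sigma\zeta_j,\ M'+\sigma'\zeta_j)\ge e^{-O(R)}\min\big(1,\ |M-M'|/\sigma+|\sigma'/\sigma-1|\big).$$

Write $x-x'=(\check u,\check\varepsilon)$, extended by zero to nonpositive dates, and put
$$D_j^2:=\sum_{s=1}^t\rho^{t-s}\big\{(c_j(L)b_j'(L)\check u_s)^2+(f_j'(L)\check\varepsilon_s)^2\big\},\qquad D^2:=\sum_{s=1}^t\rho^{t-s}\|x_s-x_s'\|^2 .$$
Here we use the untruncated filters. The effect of doing so is negligible, as is the contribution of dates before $t-m_0$. By Pinsker's inequality, the $j$th summand in (F3) is at least $e^{-O(R)}\min(1,D_j^2)$ minus a negligible term.

For these weighted norms, $L^s$ has norm at most $\rho^{-s/2}$. The filters $b_j$, $f_j$, $c_j$ and $1/c_j$ are therefore uniformly bounded. Together with (SV.iv), this gives
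$$D_j^2\le C''D^2,\qquad n^{-1}\sum_jD_j^2\ge D^2/C''$$
for a constant $C''\ge1$. If $D>0$, the first inequality implies $\min(1,D_j^2)\ge D_j^2\min(1,D^2)/(C''D^2)$. Averaging over $j$, and using $D\ge\|x_t-x_t'\|$, proves (F3) with a moderate $K$. $\square$

### A.6 Proof of Proposition 4

**(a)** Make series 1 i.i.d. and independent of the others, with a law indexed by $\eta$.

Under (NP), let $U_t$ be i.i.d. uniform. Give $Y_{jt}$, $j\ge2$, the $\mu$-density $1+U_ty/2$, and give $Y_{1t}$ the density $1+\eta y$. Assumption (F3) follows from Pinsker's inequality.

Under (SV), take Student errors, $c_j=1$, i.i.d. $\xi_j$, and $b_j=f_j=1$ for $j\ge2$. Set $b_1=f_1=0$ and $\bar y_1=\eta$. The law of $Y_{1t}$ has a positive continuous density and finite Fisher information for location.

In both cases, compare $\eta=0$ with $\eta=c_0T^{-1/2}$, where $c_0$ is small enough for the two sample laws to be within total variation $1/2$. The distribution functions of $Y_{1t}$ differ by a quantity of order $\eta$ near the $\alpha$-quantile. Thus
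$$\inf_y\big\{|F_0(y)-\alpha|+|F_\eta(y)-\alpha|\big\}\ge c'_\alpha\eta .$$
The two risks add up to at least $c'_\alpha\eta/2$.

**(b)** Let $U_t$ be i.i.d. uniform on $[-1,1]$. Give $Y_{1t}$ the $\mu$-density $1+U_{t-1}y/2$. For $j\ge2$, give $Y_{jt}$ the density $1+s_jU_ty/(2\sqrt n)$, with unknown signs $s_j$.

Put $H:=\mathbb I(Y_{1,T+1}>0)$ and $p:=\mathrm E[H\mid Y_{1:T}]$. Then $\mathrm E[H\mid U]=1/2+U_T/8$. The statistic $n^{-1/2}\sum_{j\ge2}s_jY_{jT}$ has variance less than 1, and its covariance with $H$ is $(n-1)/(144n)$. Hence $\operatorname{Var}(p)\ge288^{-2}$. For any forecast $\widehat p$,
$$\mathrm E(p-\widehat p)^2=\mathrm E(H-\widehat p)^2-\tfrac14+\operatorname{Var}(p).$$

Now average over independent uniform signs. Given $U$, the series $j\ge2$ remain independent. The density of each $Y_{j,1:T}$ is $1+O_T(1/n)$, because the terms of odd degree cancel. Their total Kullback–Leibler divergence from the uniform law is therefore $O_T(1/n)$. Also, $Y_{1,1:T}$ is independent of $U_T$.

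As $n\to\infty$, the law of $(Y_{1:T},H)$ thus approaches, in total variation, a law under which $H$ is a fair coin independent of the data. The averaged value of $\mathrm E(H-\widehat p)^2$ is at least $1/4-o(1)$, uniformly over $[0,1]$-valued forecasts. For some choice of signs, $\mathrm E(p-\widehat p)^2\ge288^{-2}-o(1)$, which exceeds $10^{-5}$ for large $n$. $\square$
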